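# Cooperative Automata: The Memory Needed to Test a Hypothesis from a Known Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with a fixed update rule needs $\Theta(1/\beta)$ states to detect a bias $\beta$ in an endless stream of coin tosses. It has been known since 1976 that the learner can do better when the number of samples $n$ is known in advance, but the size of the saving has remained open. This paper determines it up to logarithmic factors, both for polynomial and for unlimited sample sizes. We describe finite-state learners by a division into workers and auxiliary states, which resembles the one in Cooperative SGD. For polynomial $n\gtrsim\beta^{-2}$, the optimal number of states is $\widetilde\Theta(\max\{1/(n\beta^3),\beta^{-2/3}\})$. With no limit on $n$, it is $\widetilde\Theta(\beta^{-1/2})$. For update rules that may change with time, we show that bias $n^{-c}$ takes $\Theta(n^{3c-1})$ states when $1/3<c<1/2$.

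## 1 Introduction

Deciding which way a coin leans is the simplest learning problem, and it is the standard setting for studying what a memory constraint costs. A learner sees independent signs of mean $+\beta$ or $-\beta$ and keeps one of $M$ states between samples. With unrestricted memory, $\Theta(\beta^{-2})$ samples are necessary and sufficient. This work asks how small $M$ can be for a given budget of $n$ samples.

**Limitations of the Infinite-Sample Theory.** Hellman and Cover (1970) solved the problem for *time-invariant* machines, whose update rule never changes, when performance is measured in the long run. The infimum of the error is
$$\Big[1+\Big(\frac{1+\beta}{1-\beta}\Big)^{M-1}\Big]^{-1},$$
so $\Theta(1/\beta)$ states are needed. Much of the later theory rests on this result (see the survey by Berg et al., 2024). Its proof concerns stationary distributions and does not cover a decision made at a specified time.

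**Finite-Sample Tests.** Flower and Hellman (1972) and Cover, Freedman and Hellman (1976) took up the finite-sample problem. The latter showed that a time-invariant machine designed for a known sample size can beat the infinite-sample optimum. They characterized the best such machine only in part. To our knowledge, the order of magnitude of its memory has not been determined.

A second line of work studies *clocked* machines, also called read-once branching programs, whose rule may depend on the time step. Constant memory then suffices given enough samples (Cover, 1969). Brody and Verbin (2010) and Steinberger (2013) proved sample lower bounds for constant memory. Braverman, Garg and Zamir (2021) located a threshold at $\beta=n^{-1/3}$: for $\beta=n^{-c}$, $O(\log n)$ states suffice if $c<1/3$, and polynomially many are needed if $c>1/3$. This gives the number of bits up to a constant factor, and we know of no determination of the exponent. Lower bounds for clocked machines also apply to time-invariant ones, but they say almost nothing once $n$ is polynomially larger than $\beta^{-3}$.

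**Main Contributions.** Our terminology follows the Cooperative SGD framework of Wang and Joshi (2018). That framework adds auxiliary variables, which never touch the data, to workers that perform local updates, and it couples them all through a mixing matrix. Its analysis follows an averaged model and controls the discrepancy among copies. We describe the states of an automaton in similar terms.

1. We bound the sensitivity of every machine to the bias, in terms of its numbers of samples, workers and states (Theorem 1).
2. We determine the memory of time-invariant tests (Theorem 2). The answer is tight up to constants for $n\le\beta^{-7/3}$, and up to logarithms for larger polynomial $n$ and for unlimited $n$.
3. We determine the memory of clocked tests up to constants throughout the polynomial regime (Theorem 3).
4. We design machines that attain these bounds (Section 5). One is a deterministic automaton with $O(\beta^{-1/2})$ states.

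We consider constant error probability and do not study error exponents.

## 2 Preliminaries

**Notation.** Distributions are row vectors and functions of the state are column vectors. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

**Finite-State Machines.** The samples $s_1,\dots,s_n\in\{\pm1\}$ are independent with mean $b$. A machine consists of

- an initial distribution $\mu$ on $M$ states,
- stochastic matrices $A_k^+,A_k^-$ for $1\le k\le n$,
- a vector $w\in[0,1]^M$.

At step $k$ the state moves according to $A_k^{s_k}$. If the final state is $i$, the machine accepts with probability $w_i$. It is time-invariant if $A_k^\pm$ do not depend on $k$.

**The Coin Problem.** Let $f(b)$ be the acceptance probability. The machine solves the problem if $f(\beta)\ge2/3$ and $f(-\beta)\le1/3$. We write $M_{\rm clk}(n,\beta)$ for the least number of states of a machine that does so at some fixed sample size not exceeding $n$. The same quantity for time-invariant machines is $M_{\rm inv}(n,\beta)$.

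## 3 The Cooperative Automata Framework

### 3.1 Key Elements and Update Rule

Put $W_k=(A_k^++A_k^-)/2$ and $D_k=(A_k^+-A_k^-)/2$.

1. **Workers.** A state is a worker at step $k$ if its row of $D_k$ is nonzero. We let $m$ bound the number of workers at any step.
2. **Auxiliary States.** The remaining states move independently of the current sample.
3. **Mixing.** The stochastic matrix $W_k$ moves probability among all the states.

The law $x_k$ of the state, given the samples, satisfies
$$x_k=x_{k-1}W_k+s_k\,x_{k-1}D_k. \tag{1}$$

**Remark 1.** Equation (1) has the form of the rule $X_{k+1}=X_kW_k-\eta G_k$ of Wang and Joshi, with the data entering only through workers. Their convergence theorem assumes symmetric mixing with a spectral gap. Our best machines use directed, nearly periodic mixing, so that theorem does not apply and new estimates are needed.

### 3.2 Existing Machines as Special Cases

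**Saturating counter.** The machine of Hellman and Cover walks up and down a path. Every state is a worker.

**Stack-free recursive majority.** The machine of Braverman, Garg and Zamir evaluates a recursive majority without storing a stack. In our terms, counter values wait in auxiliary states while a time-varying $W_k$ schedules the use of the workers.

### 3.3 Memory Efficiency

Auxiliary states can save memory even without a clock. A ring of them rotates at a known speed, so at a known time the position on the ring reveals the total delay accumulated so far. One small group of workers can change that delay on every lap. The ring then acts as a counter, and no separate copy of the workers is needed for each counter value.

## 4 Unified Sensitivity Analysis

### 4.1 Assumptions

We use only properties that every machine has:

1. $W_k$ is stochastic.
2. $D_k\mathbf 1=0$.
3. $|D_k|\le W_k$ entrywise.

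### 4.2 Update Rule for the Averaged Model

Averaging (1) over the samples gives $\bar x_k=\bar x_{k-1}(W_k+bD_k)$. Hence
$$f(b)=\mu\,(W_1+bD_1)\cdots(W_n+bD_n)\,w.$$
This is a polynomial of degree at most $n$ that maps $[-1,1]$ into $[0,1]$. If the machine solves the coin problem, then
$$\max_{|b|\le\beta}|f'(b)|\ge\frac1{6\beta}. \tag{2}$$

### 4.3 Main Results

**Theorem 1 (Sensitivity of Cooperative Automata).** *Let $|b|\le1/2$. Every machine satisfies*
$$|f'(b)|\le\min\{\sqrt n,\ (mn)^{1/3}\}. \tag{3}$$
*Every time-invariant machine also satisfies*
$$|f'(b)|\lesssim M^{3/2}\log^2(2nM), \tag{4}$$
$$|f'(b)|\lesssim M^{2}\log(2M). \tag{5}$$

The proofs of all results are in the Supplemental Material. From here on, $\beta$ is smaller than a universal constant and $n\ge C_0\beta^{-2}$ for a sufficiently large universal $C_0$. By (2) and (3), no machine succeeds with fewer than $\beta^{-2}/36$ samples.

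**Theorem 2 (Memory of Time-Invariant Tests).**
$$\max\Big\{\frac1{n\beta^3},\ \frac{\beta^{-2/3}}{\log^{4/3}n},\ \frac{\beta^{-1/2}}{\sqrt{\log(1/\beta)}}\Big\}\ \lesssim\ M_{\rm inv}(n,\beta)\ \lesssim\ \max\Big\{\frac1{n\beta^3},\ \beta^{-2/3}\Big\}.$$
*Moreover, $M_{\rm inv}(n,\beta)\lesssim\beta^{-1/2}$ when $n\ge\exp(C\beta^{-1/2})$.*

**Theorem 3 (Memory of Clocked Tests).** *Fix $\eta>0$. If $n\le\beta^{-3+\eta}$, then $M_{\rm clk}(n,\beta)=\Theta_\eta(1/(n\beta^3))$.*

The table summarizes the optimal number of states.

| Sample size | Time-invariant | Clocked |
|---|---|---|
| $n=\beta^{-\kappa}$, $2<\kappa\le7/3$ | $\Theta(\beta^{\kappa-3})$ | $\Theta(\beta^{\kappa-3})$ |
| $n=\beta^{-\kappa}$, $7/3<\kappa<3$ | $\widetilde\Theta(\beta^{-2/3})$ | $\Theta(\beta^{\kappa-3})$ |
| $n=\beta^{-\kappa}$, $\kappa>3$ | $\widetilde\Theta(\beta^{-2/3})$ | $O(\log n)$ (Braverman et al.) |
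| Known, unlimited | $\widetilde\Theta(\beta^{-1/2})$ | $O(1)$ (Cover) |
| Long-run criterion | $\Theta(\beta^{-1})$ (Hellman and Cover) | $O(1)$ (Cover) |

**Dependence on the workers.** Bound (3) does not involve the number of auxiliary states. The sample cost $1/(m\beta^3)$ falls linearly in the number of workers until it reaches the statistical limit at $m\asymp1/\beta$.

**Dependence on the clock.** Up to $n=\beta^{-7/3}$, a clock saves only a constant factor. Beyond that point a time-invariant learner stays near $\beta^{-2/3}$ states for every polynomial budget. Asymptotically, knowing the sample size saves one third of the Hellman–Cover memory, counted in bits, when the budget is polynomial. It saves one half when the budget is unlimited.

**Perturbation at all times.** Taking $W=P$ and $D=(P'-P)/\epsilon$ in (5) gives a finite-time counterpart of the stationary perturbation bound of O'Cinneide (1993).

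**Corollary 1.** *Let $P,P'$ be $M\times M$ stochastic matrices with $|P'-P|\le\epsilon P$ entrywise, where $0<\epsilon\le1/2$. For every $\mu$,*
$$\sup_n\|\mu P'^n-\mu P^n\|_{\rm TV}\lesssim\epsilon M^2\log(2M).$$

Proposition 1 below shows that the factor $M^2$ is necessary. The corresponding stationary bound is linear in $M$.

## 5 Designing New Finite-Memory Tests

### 5.1 Periodic Ring

Let $\tau=\lceil\beta^{-1/2}\rceil$ and $v=100\tau$. The ring states are $r_0,\dots,r_{v-1}$. There are additional workers $(s,j)$ for $s=\pm1$ and $1\le j<\tau$. The machine starts at $r_0$ and moves as follows.

- From $r_0$, on sample $s$, go to $(s,1)$.
- From $(s,j)$, on sample $-s$, go to $r_{j+1}$.
- From $(s,j)$, on sample $s$, go to $(s,j+1)$ if $j<\tau-1$, and to $r_{\tau+s}$ if $j=\tau-1$.
- From $r_j$ with $j\ge1$, go to $r_{(j+1)\bmod v}$.

The *position* of $r_j$ and of $(s,j)$ is $j$. The machine accepts if its final position lies in $(0,v/2)$.

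**Proposition 1.** *This deterministic time-invariant machine has $O(\beta^{-1/2})$ states and solves the coin problem at a sample size of at most $\exp(C\beta^{-1/2})$.*

The local updates amplify the bias by a factor of order $\tau$, and the ring amplifies it by a further factor of order $v$. The gains multiply while the state counts add. Testing for long runs is classical (Cover, 1969). Storing evidence in a rotation resembles the quantum automaton of Aaronson and Drucker (2011).

### 5.2 Elastic Ring

Long runs are rare, so the periodic ring is slow. The next machine lets the data stretch or shorten every lap.

It has workers $0,\dots,m-1$ and auxiliary states $r_1,\dots,r_v$, and starts at worker $0$. The workers form a walk that moves up on $+1$ and down on $-1$, holding at $0$. An upward move from $m-1$ leads to $r_1$. Each $r_j$ advances with probability $\alpha$ and otherwise holds. Advancing from $r_v$ returns to worker $0$. The machine accepts at $r_j$ if $j>5v/8$.

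**Proposition 2.** *Let $\beta^{-2/3}\le m\le1/\beta$. For suitable $v$ and $\alpha$, this time-invariant machine solves the coin problem with $O(m)$ states and $O(1/(m\beta^3))$ samples.*

### 5.3 Hierarchical Counters

With a clock, counters can be nested so that their state counts add. This is the stack-free recursion idea of Braverman, Garg and Zamir. We use it with a lowest level in which all counter values read the data simultaneously.

**Proposition 3.** *Let $L\ge2$ and $m$ be integers with $\beta^{-1/L}\le m\le1/\beta$. A clocked machine with at most $13Lm$ states solves the coin problem with at most $12^{3L}/(m\beta^3)$ samples.*

## 6 Concluding Remarks

Separating states that read the data from states that only mix leads to near-optimal finite-memory tests. The exponent of $1/\beta$ in the number of states is $1$ in the long run, $2/3$ at the best polynomial sample size, and $1/2$ at the best sample size overall.

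Two questions remain. We have not removed the logarithms from Theorem 2. For sample sizes $n=\exp(\beta^{-a})$ with $0<a<1/2$, our bounds place the exponent between $1/2$ and $2/3$ but do not determine it.

## References

- Aaronson, S. and Drucker, A. Advice coins for classical and quantum computation. *ICALP*, 2011.
- Aldous, D. and Shepp, L. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.
- Berg, T., Ordentlich, O. and Shayevitz, O. Statistical inference with limited memory: a survey. *IEEE J. Sel. Areas Inf. Theory*, 2024.
- Braverman, M., Garg, S. and Zamir, O. Tight space complexity of the coin problem. *FOCS*, 2021.
- Brody, J. and Verbin, E. The coin problem, and pseudorandomness for branching programs. *FOCS*, 2010.
- Burkholder, D. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- Chebotarev, P. and Agaev, R. Forest matrices around the Laplacian matrix. *Linear Algebra Appl.*, 2002.
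- Cover, T. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.
- Cover, T., Freedman, M. and Hellman, M. Optimal finite memory learning algorithms for the finite sample problem. *Information and Control*, 1976.
- Flower, R. and Hellman, M. Hypothesis testing with finite memory in finite time. *IEEE Trans. Inf. Theory*, 1972.
- Hellman, M. and Cover, T. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- Karpelevich, F. On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR*, 1951.
- Lawler, G. and Limic, V. *Random Walk: A Modern Introduction*. Cambridge, 2010.
- Leighton, F. T. and Rivest, R. Estimating a probability using finite memory. *IEEE Trans. Inf. Theory*, 1986.
- O'Cinneide, C. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- Paterson, M., Peres, Y., Thorup, M., Winkler, P. and Zwick, U. Maximum overhang. *Amer. Math. Monthly*, 2009.
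- Steinberger, J. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.
- Wang, J. and Joshi, G. Cooperative SGD: a unified framework for the design and analysis of communication-efficient SGD algorithms. arXiv:1808.07576, 2018.

---

# Supplemental Material

## A Proof Preliminaries

For $|b|\le1/2$ we have $|D_k|\le2(W_k+bD_k)$ entrywise. For a time-invariant machine and complex $\delta$, write $W_\delta=W+\delta D$. We use four standard facts.

**Bernstein's inequality.** A polynomial $p$ of degree $N$ with $|p|\le1$ on $[-1,1]$ satisfies $|p'(x)|\le N/\sqrt{1-x^2}$ for $|x|<1$.

**Matrix-forest theorem** (Chebotarev and Agaev, 2002). Let $K$ have row sums one and let $0<r<1$. Consider rooted spanning forests with edges directed toward the roots, and give each the weight $(1-r)^{\#\text{roots}}\prod_e rK(e)$. Let $Z$ be their total weight. Let $Z_{uu'}$ be the weight of those in which $u'$ is the root of the tree containing $u$. Then $Z=\det(I-rK)$ and, if $Z\ne0$,
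$$(1-r)(I-rK)^{-1}(u,u')=Z_{uu'}/Z.$$
These are algebraic identities, so they hold for complex $K$.

**Square-function inequality** (Burkholder, 1973). A real martingale $N_t$ started at zero, with increments $d_t$, satisfies
$$\Pr\big[(\textstyle\sum_t d_t^2)^{1/2}>y\big]\le3\sup_t\mathbb E|N_t|/y.$$

**Cycle formula.** Let $(S_t)$ be a finite irreducible chain with stationary law $\pi$, and let $\sigma\ge1$ be the return time to $i$. Then $\pi_i\,\mathbb E_i\sum_{t<\sigma}g(S_t)=\sum_j\pi_jg(j)$ for every function $g$.

## B A Supporting Lemma for Theorem 1

**Lemma 1.** *Let $f$ be a polynomial. Suppose $|f|\le1$ on $[b-R,b+R]$ and $|f|\le H$ on the complex disc $|\delta-b|\le R$, where $H\ge2$. Then $|f'(b)|\le4\lceil\log_2H\rceil/R$.*

*Proof.* Let $p$ be the Taylor polynomial of $f$ at $b$ of degree $N=\lceil\log_2H\rceil$. Cauchy's estimates give $|f-p|\le H2^{-N}\le1$ within distance $R/2$ of $b$. So $|p|\le2$ on $[b-R/2,b+R/2]$. Apply Bernstein's inequality at the midpoint of this interval. ∎

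## C Proof of Theorem 1: Bounds (3) and (5)

Both arguments run two copies of the machine.

### C.1 Proof of (3)

We use the second-moment and spread potentials that Paterson et al. (2009) used for the overhang problem.

Let $S_k$ be the state at time $k$ and let $Y_k=\Pr[\text{accept}\mid S_k]$. This is a martingale in $[0,1]$. Put
$$p_{ki}=\Pr[S_{k-1}=i],\qquad e_{ki}=\mathbb E\big[\,|Y_k-Y_{k-1}|\ \big|\ S_{k-1}=i\big].$$
Differentiate the product formula for $f$. Since $D_k\mathbf 1=0$ and $|D_k|\le2(W_k+bD_k)$,
$$|f'(b)|\le2\sum_k\sum_{i\text{ worker}}p_{ki}e_{ki}. \tag{6}$$

Martingale increments are orthogonal, so
$$\sum_{k,i}p_{ki}e_{ki}^2\le\operatorname{Var}Y_n\le1/4. \tag{7}$$

Take an independent copy $(S'_k,Y'_k)$. Given the two states at time $k-1$, the discrepancy $|Y-Y'|$ does not decrease in expectation, by Jensen's inequality. If both states equal $i$, it starts at zero and its new expectation is at least $e_{ki}$. Therefore
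$$\sum_{k,i}p_{ki}^2e_{ki}\le\mathbb E|Y_n-Y_n'|\le1/2. \tag{8}$$

Write $pe=(pe^2)^{1/3}(p^2e)^{1/3}$ and apply Hölder's inequality to the at most $mn$ terms of (6). With (7) and (8), this gives $|f'(b)|\le(mn)^{1/3}$. Cauchy–Schwarz, (7) and $\sum_{k,i}p_{ki}=n$ give $|f'(b)|\le\sqrt n$. ∎

### C.2 Proof of (5)

Spanning-tree formulas are a known tool for stationary lower bounds (Leighton and Rivest, 1986). Applied to two copies with conjugate complex biases, they control every finite time.

Let $R=1/(16M^2)$ and $|\delta-b|\le R$. Each entry of $W_\delta$ is the corresponding entry of $W_b$ times a factor within $2R$ of one. The matrix
$$K_\delta=W_\delta\otimes\overline{W_\delta}$$
has row sums one, and its forests have fewer than $M^2$ edges. So each forest weight is its nonnegative value at $\delta=b$ times a factor within
$$(1+2R)^{2M^2}-1\le e^{1/4}-1<0.3$$
of one. For every $r\in(0,1)$ it follows that

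- $I-rK_\delta$ is invertible;
- every row of $(1-r)(I-rK_\delta)^{-1}$ has absolute sum at most $1.3/0.7<2$.

If $\lambda$ is an eigenvalue of $W_\delta$, then $|\lambda|^2$ is an eigenvalue of $K_\delta$. The first property therefore forces $|\lambda|\le1$, and the series $\sum_kr^kK_\delta^k$ converges. The $((i,i),(j,j))$ entry of $K_\delta^k$ is $|W_\delta^k(i,j)|^2$. The second property gives
$$(1-r)\sum_{k\ge0}r^k\|W_\delta^k\|_F^2\le2M.$$

Take $r=n/(n+1)$, so that $r^k\ge1/e$ for $k\le n$. By submultiplicativity and Cauchy–Schwarz,
$$\|W_\delta^n\|_F\le\frac1{n+1}\sum_{k=0}^n\|W_\delta^k\|_F\|W_\delta^{n-k}\|_F\le2eM.$$
Thus $|f(\delta)|\le2eM^{3/2}$ on the disc, and Lemma 1 gives (5). ∎

## D Proof of Theorem 1: Bound (4)

### D.1 Lemmas

In this subsection $P$ is an $M\times M$ stochastic matrix with positive entries and stationary law $\pi$. We write $\|x\|_1=\sum_i\pi_i|x_i|$.

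Fix a point $z=e^{2\pi\mathrm i\theta}$ on the unit circle. By Dirichlet's approximation theorem,
$$\theta=\frac aq+\varepsilon,\qquad \gcd(a,q)=1,\qquad 1\le q\le16M,\qquad |\varepsilon|\le\frac1{16qM}.$$
Rational approximation plays a similar role in Karpelevich (1951). The next lemma limits how precisely a chain can time its returns, in the spirit of Aldous and Shepp (1987).

**Lemma 2 (Phases of return times).** *Start the chain at $i$, let $\sigma$ be its return time, and put $\Psi=1-\mathbb Ez^\sigma$. Then*
$$\Pr[\sigma<q/2]\lesssim q^2|\Psi|,\qquad \mathbb E|z^\sigma-1|\lesssim\sqrt{qM}\,|\Psi|.$$

*Proof.* Let $\langle k\rangle$ be the distance from $k\theta$ to the nearest integer. Then $|z^k-1|^2=2(1-\operatorname{Re}z^k)\asymp\langle k\rangle^2$. Put $T=1/(2q|\varepsilon|)\ge8M$, with $T=\infty$ if $\varepsilon=0$. For $1\le k\le T$,
$$\langle k\rangle\ge\frac1{2q}\ \text{ if }q\nmid k,\qquad \langle k\rangle=k|\varepsilon|\ \text{ if }q\mid k. \tag{9}$$
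Since $q/2\le T$, the first claim follows from (9) and Markov's inequality.

*Long returns.* We show that
$$\Pr[\sigma>T]\lesssim qM\operatorname{Re}\Psi. \tag{10}$$
We may assume $T<\infty$. Let $G$ be independent of the chain, with $\Pr[G=k]=(1-r)r^k$ and $r=e^{-1/T}$. Then $\Pr[T/2\le G\le T]\ge e^{-5/8}-e^{-1}>0$.

Condition on $\sigma>G$ and on the chronological loop erasure $(\gamma_0=i,\gamma_1,\dots,\gamma_l)$ of $(S_0,\dots,S_G)$. Note that $l<M$. Let $P_j$ be $P$ restricted to the states other than $\gamma_0,\dots,\gamma_{j-1}$. Split the walk at its last visits to the $\gamma_j$ (Lawler and Limic, 2010, Chapter 9). The conditional generating function $\mathbb E\zeta^G$ is then proportional to
$$\zeta^l\prod_{j=1}^l(I-r\zeta P_j)^{-1}(\gamma_j,\gamma_j)=\zeta^l\,\frac{\det(I-r\zeta P_{l+1})}{\det(I-r\zeta P_1)}=\zeta^l\exp\sum_{k\ge1}u_k\zeta^k.$$
The first equality is Cramer's rule, and
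$$u_k=\frac{r^k}{k}\big(\operatorname{tr}P_1^k-\operatorname{tr}P_{l+1}^k\big)\in[0,M/k].$$
So, conditionally, $G$ has the law of $l+\sum_kkN_k$, where the $N_k$ are independent Poisson variables with means $u_k$.

Put $J=\sum_ku_k\langle k\rangle^2$. By the Markov property, $\sigma-G$ is conditionally independent of $G$. Hence, conditionally,
$$\mathbb E[1-\operatorname{Re}z^\sigma]\ge1-|\mathbb Ez^G|=1-e^{-\sum_ku_k(1-\operatorname{Re}z^k)}\gtrsim\min\{1,J\}. \tag{11}$$

Next we bound the conditional probability that $T/2\le G\le T$. On this event, $N_k=0$ for all $k>T$. By (9), the probability that $N_k>0$ for some $k\le T$ with $q\nmid k$ is at most $4q^2J$. If there is no such $k$, the event requires
$$\sum_{k\le T,\ q\mid k}kN_k\ge T/2-M\ge3T/8.$$
Split this sum as $G_1+G_2$, according to whether $k\le\Lambda$ or $k>\Lambda$, where $\Lambda=qT/(8M)$. Using $ku_k\le M$ and (9),
$$\mathbb EG_1\le\frac{M\Lambda}q=\frac T8,\qquad \operatorname{Var}G_1\le\frac J{\varepsilon^2}=4q^2T^2J,\qquad \mathbb EG_2\le\frac J{\varepsilon^2\Lambda}=32qMTJ.$$
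Thus $\Pr[G_1\ge T/4]\lesssim q^2J$ and $\Pr[G_2\ge T/8]\lesssim qMJ$. Since $q\le16M$, the conditional probability of $T/2\le G\le T$ is $\lesssim qM\min\{1,J\}$.

Combine this with (11) and remove the conditioning:
$$\Pr[\sigma>T]\lesssim\Pr[\sigma>G,\ T/2\le G\le T]\lesssim qM\operatorname{Re}\Psi.$$
This proves (10).

*The second claim.* Call a return *aligned* if $\sigma\le T$ and $q\mid\sigma$. By (9), non-aligned returns with $\sigma\le T$ contribute $\lesssim q\operatorname{Re}\Psi$ to $\mathbb E|z^\sigma-1|$. By Cauchy–Schwarz and (10), returns with $\sigma>T$ contribute $\lesssim\sqrt{qM}\operatorname{Re}\Psi$.

On aligned returns, $\operatorname{Im}z^\sigma=\sin(2\pi\varepsilon\sigma)$ has a fixed sign. Consequently
$$\mathbb E\big[|\operatorname{Im}z^\sigma|;\text{ aligned}\big]\le|\Psi|+\mathbb E\big[|z^\sigma-1|;\text{ not aligned}\big].$$
The claim follows from $|z^\sigma-1|\le|\operatorname{Im}z^\sigma|+1-\operatorname{Re}z^\sigma$ and $q\lesssim\sqrt{qM}$. ∎

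**Lemma 3 (Discrepancy along transitions).** *Let $x\in\mathbb C^M$, let $\rho>0$ satisfy $\rho\ge\|zPx-x\|_1$, and put $\ell=\log(eM+M\|x\|_\infty/\rho)$. Then*
$$B:=\sum_{i,j}\pi_iP_{ij}|zx_j-x_i|\lesssim M^{3/2}\ell\rho.$$

*Proof.*

**Decomposition.** Let $(S_t)_{t\in\mathbb Z}$ be the stationary chain. Put $X_t=z^tx(S_t)$ and $\Delta_t=X_{t+1}-X_t$. Write $\Delta_t=g_t+d_t$ with $g_t=\mathbb E[\Delta_t\mid S_t]$. Then $\mathbb E|g_t|\le\rho$, and the $d_t$ are martingale increments.

Let $h=\lceil q/2\rceil$, and let $\nu$ be the number of distinct states among $S_{-h+1},\dots,S_0$. Then
$$B=\underbrace{\mathbb E[|\Delta_0|;\ \nu\ge h/2]}_{T_1}+\underbrace{\mathbb E[|\Delta_0|;\ \nu<h/2]}_{T_2}.$$

**Bounding $T_1$.** Start at $i$, with $\sigma$ and $\Psi$ as in Lemma 2. The stopped martingale is uniformly integrable, and its final value is
$$N=\sum_{t<\sigma}d_t=x_i(z^\sigma-1)-\sum_{t<\sigma}g_t.$$
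The cycle formula gives $\pi_i\mathbb E_i\sum_{t<\sigma}|g_t|\le\rho$. Since $\mathbb E_iN=0$, we get $\pi_i|x_i||\Psi|\le\rho$. Lemma 2 now yields
$$\pi_i\mathbb E_i|N|\lesssim\sqrt{qM}\,\rho,\qquad \pi_i|x_i|\Pr\nolimits_i[\sigma<h]\lesssim q^2\rho. \tag{12}$$

Let $V=(\sum_{t<\min(\sigma,h)}|d_t|^2)^{1/2}$, which is at most $2\sqrt h\,\|x\|_\infty$. Applying the square-function inequality to real and imaginary parts gives $\pi_i\Pr_i[V>y]\lesssim\sqrt{qM}\rho/y$. Integrate this over $\rho\le y\le2\sqrt h\,\|x\|_\infty$ and use the trivial bound for $y<\rho$. The result is $\pi_i\mathbb E_iV\lesssim\sqrt{qM}\,\ell\rho$. By Cauchy–Schwarz,
$$\pi_i\mathbb E_i\sum_{t<\min(\sigma,h)}|\Delta_t|\le\rho+\sqrt h\,\pi_i\mathbb E_iV\lesssim q\sqrt M\,\ell\rho.$$

Sum over $i$. By stationarity, the left side becomes
$$\mathbb E\Big[|\Delta_0|\sum_{t=0}^{h-1}\mathbf 1\big\{S_{-t}\notin\{S_{-t+1},\dots,S_0\}\big\}\Big]=\mathbb E[|\Delta_0|\,\nu].$$
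Dividing by $h/2$ gives $T_1\lesssim M^{3/2}\ell\rho$.

**Bounding $T_2$.** On $\mathbb C=\mathbb R^2$ define
$$\Phi(X)=\int_0^{|X|}\log(1+s/\rho)\,ds.$$
Its Hessian is at least $I/(|X|+\rho)$. Its gradient has norm at most $\ell$ when $|X|\le\|x\|_\infty$. Put $a_t=|X_t|+\rho$. We have $\mathbb E\Phi(X_t)=\mathbb E\Phi(X_0)$ and $\mathbb E\big|\mathbb E[X_t-X_0\mid S_0]\big|\le t\rho$ for $t\ge0$. Taylor's theorem therefore gives
$$\mathbb E\,\frac{|X_t-X_0|^2}{\max(a_0,a_t)}\le2t\ell\rho. \tag{13}$$

Let $I_t$ indicate that the state $S_t$ recurs in fewer than $h$ steps. If $\nu<h/2$, then $I_t=1$ for more than half of the times $t\in(-h,0]$. So
$$\mathbf 1\{\nu<h/2\}\le\frac2h\sum_{-h<t\le0}I_t.$$
Summing the second part of (12) over $i$ gives $\mathbb E[a_tI_t]\lesssim Mq^2\rho$. For $u\in\{0,1\}$,
$$a_uI_t\le2a_tI_t+\frac{4|X_u-X_t|^2}{\max(a_u,a_t)},$$
because $a_u>2a_t$ implies $|X_u-X_t|\ge a_u/2$. With (13) and stationarity, these inequalities give
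$$\mathbb E[\max(a_0,a_1);\ \nu<h/2]\lesssim Mq^2\rho+q\ell\rho\lesssim M^3\ell\rho.$$
Cauchy–Schwarz and (13) with $t=1$ give $T_2\lesssim\sqrt{\ell\rho\cdot M^3\ell\rho}=M^{3/2}\ell\rho$. ∎

### D.2 Final Result

Modify the machine so that at each step, with probability $1/(2n^2)$, it jumps to a uniformly random state. This changes $f$ by at most $1/(2n)$ on $[-1,1]$. By Bernstein's inequality, it changes $f'(b)$ by at most $1$. We may therefore assume that $P=W_b$ has positive entries and that $\min_i\pi_i\ge1/(2n^2M)$.

Let $R=c/(M^{3/2}\log(2nM))$ for a small universal $c>0$. Suppose that
$$|\delta-b|\le R,\qquad|\lambda|=1+1/n,\qquad(\lambda I-W_\delta)x=y,\qquad x\ne0.$$
Take $z=|\lambda|/\lambda$ and define $B$ as in Lemma 3. Since $D\mathbf 1=0$ and $|D|\le2P$, we have $\|Dx\|_1\le2B$. Since $\|Px\|_1\le\|x\|_1$,
$$\|x\|_1/n\le2RB+\|y\|_1. \tag{14}$$

Also $zPx-x=x/n-z(\delta-b)Dx-zy$. So Lemma 3 applies with
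$$\rho=4RB+2\|y\|_1.$$
By (14), $\rho>0$ and $\|x\|_\infty\le n^3M\rho$. Hence $\ell\lesssim\log(2nM)$. For small enough $c$, Lemma 3 gives $4RB\le\rho/2$. Thus $\rho\le4\|y\|_1$, and (14) gives
$$\|x\|_1\le2n\|y\|_1.$$

In particular, no $W_\delta$ with $|\delta-b|\le R$ has an eigenvalue on the circle $|\lambda|=1+1/n$. By continuity from $\delta=b$, all eigenvalues lie inside it. Cauchy's formula on this circle gives
$$\|W_\delta^nw\|_1\le(1+1/n)^{n+1}\cdot2n\le8n.$$
Therefore $|f(\delta)|\le\|W_\delta^nw\|_\infty\le16n^3M$ on the disc, and Lemma 1 gives (4). ∎

## E Proofs of Propositions 1–3

### E.1 Periodic Ring

A lap starts at each visit to $r_0$. Let $\xi_j=s$ if the first $\tau$ samples of lap $j$ all equal $s$, and let $\xi_j=0$ otherwise. The $\xi_j$ are independent and identically distributed, and lap $j$ lasts $v-\xi_j$ steps.

Under $b=\beta$, put $g=\mathbb E\xi_j$ and $u=\mathbb E\xi_j^2$. Then $u\ge2^{1-\tau}$. Since $\tau\beta\le1$,
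$$g/u=\tanh(\tau\operatorname{artanh}\beta)\ge\tau\beta/2.$$
Set $N=\lceil v/(4g)\rceil$ and $n=Nv$. Then $n\le\exp(C\beta^{-1/2})$ and $Ng\in[0.25v,0.26v]$.

The position at time $n$ is congruent modulo $v$ to $Z=\xi_1+\dots+\xi_{N'}$, where $N'$ counts the laps whose first $\tau$ steps are complete. Every lap lasts between $v-1$ and $v+1$ steps, so $0.9N\le N'\le1.1N$. By Kolmogorov's maximal inequality,
$$\Pr\Big[\max_{j\le1.1N}|\xi_1+\dots+\xi_j-jg|\ge\frac v5\Big]\le\frac{27.5\,Nu}{v^2}\le\frac{15}{\tau\beta v}\le0.15.$$
Outside this event, $0<Z<v/2$ and the machine accepts. Under $b=-\beta$, the same argument gives $-v/2<Z<0$ with probability at least $0.85$, and the machine rejects. ∎

### E.2 Elastic Ring

The expected time to cross the workers is
$$H_b=\frac2{1+b}\sum_{l=0}^{m-1}(m-l)\Big(\frac{1-b}{1+b}\Big)^l.$$
For $|b|\le\beta\le1/m$, the $l$-th term is $\asymp m-l$, and minus its derivative is $\asymp(m-l)(l+1)$. So
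$$H_b\asymp m^2,\qquad G:=H_{-\beta}-H_\beta\asymp\beta m^3.$$
The expected exit time from any worker is at most $H_b$. By the Markov property, the crossing time has second moment at most $2H_b^2$.

For a large universal integer $K$, set
$$N=\Big\lceil\frac K{(\beta m)^2}\Big\rceil,\quad\Delta=NG,\quad v=8KN,\quad\alpha=\frac v{4\Delta},\quad n=\lfloor NH_\beta+(4N-1)\Delta\rfloor.$$
Since $G\gtrsim1/\beta$, we have $\alpha\le1$ and $\Delta\ge8$ for small $\beta$.

Let $E_0$ be the time of entering $r_1$ in lap $N$, and let $E_j$ be the time of leaving $r_j$ in that lap. Then
$$\mathbb EE_j=NH_b+4\Delta(N-1+j/v),\qquad\operatorname{Var}E_j\lesssim N(m^4+v/\alpha^2)\lesssim\Delta^2/K.$$
Up to a rounding error of one, the means are as follows.

- Under $b=\beta$, $E_{5v/8}$ has mean $n-\Delta/2$ and $E_v$ has mean $n+\Delta$.
- Under $b=-\beta$, $E_0$ has mean $n-2\Delta$ and $E_{5v/8}$ has mean $n+\Delta/2$.

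For large $K$, Chebyshev's inequality shows that in each case $n$ lies between the two listed times with probability at least $2/3$. The decision is then correct.

Finally, $v\lesssim(\beta m)^{-2}\le m$, and $n\lesssim Nm^2+N^2G\lesssim1/(m\beta^3)$. ∎

### E.3 Hierarchical Counters

**One level.** Feed independent signs of mean $a\ge0$ to a walk that starts at zero and is absorbed at $\pm k$. After $k^2$ rounds, output a random sign of mean $Z/k$, where $Z$ is the final position.

Let $t$ be the expected number of moves made. Then $\mathbb EZ=at$ and $\mathbb EZ^2\le(1+2ak)t$. Also
$$t\ge k^2\Pr[\text{not absorbed}]\ge k^2-\mathbb EZ^2.$$
So $t\ge k^2/(2+2ak)$, and the output has mean at least
$$\frac{ak}{2+2ak}\ge\min\{ak/6,\ 1/3\}.$$
Negating the input mean negates the output mean.

**Nesting.** Level 1 reads the samples directly. It uses $2k_1+1$ states and $k_1^2$ samples.

Level $l\ge2$ adds $2k_l+1$ states to hold its counter. Each of its rounds is divided into at most $k_l$ time slots, one for each unabsorbed counter value of the current parity. In the slot for value $y$, a machine whose counter equals $y$ runs level $l-1$ and then moves to $y$ plus the output. The value $y$ need not be stored during this run, because the clock identifies it. All other counter values wait as auxiliary states. A move changes the parity, so there is at most one move per round. Level $l$ thus multiplies the sample size by at most $k_l^3$.

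**Parameters.** Take $k_1=6m$ and $k_l=6\lceil(\beta m)^{-1/(L-1)}\rceil\le6m$ for $2\le l\le L$. Every $k_l$ is at least $6$, and $\beta\prod_l(k_l/6)\ge1$. So the final output has mean at least $1/3$ under $b=\beta$ and at most $-1/3$ under $b=-\beta$. Accept if it equals $+1$. There are at most $13Lm$ states, and the sample size is at most
$$36m^2\cdot12^{3(L-1)}(\beta m)^{-3}\le\frac{12^{3L}}{m\beta^3}.\qquad∎$$

## F Proofs of Theorems 2 and 3

**Lower bounds.** Combining (2) and (3) with $m\le M$ gives $M\ge1/(216n\beta^3)$ for every machine. For the other two bounds of Theorem 2 we may assume $M\le1/\beta\le n$, since otherwise they are immediate. Then (2), (4) and (5) give
$$1/\beta\lesssim M^{3/2}\log^2n,\qquad1/\beta\lesssim M^2\log(1/\beta).$$

**Upper bounds in Theorem 2.** Apply Proposition 2 with $m=\lceil\max\{\beta^{-2/3},\,C/(n\beta^3)\}\rceil$. This is at most $1/\beta$ when $C_0$ is large enough. The last statement of the theorem is Proposition 1.

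**Upper bound in Theorem 3.** Choose an integer $L\ge\max\{2,1/\eta\}$ and put $m=\lceil12^{3L}/(n\beta^3)\rceil$. Then $m\ge\beta^{-1/L}$. If $m\le1/\beta$, apply Proposition 3. Otherwise $1/\beta=O_\eta(1/(n\beta^3))$, and Theorem 2 supplies a machine with $O(1/\beta)$ states. ∎
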